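# How Close to Optimal Can a Human Creator Plan Against GenAI? APX-Hardness When Any One Regularity Assumption Is Dropped

Claude

*Autonomous unpublished manuscript*

## Abstract

A human creator who competes with a generative AI (GenAI) also supplies its training data. Esmaeili et al. model this competition over $k$ topics and $T$ rounds. For time-sensitive topics they obtain an approximation ratio close to $1/2$ under four regularity assumptions. These place constant bounds on the discount factors, on two Lipschitz constants, and on the first-round utility. They leave the hardness of approximation open.

We prove that there is an absolute, very small constant $\epsilon_0>0$ such that, if any one assumption is dropped and the other three are kept, achieving ratio $1-\epsilon_0$ is NP-hard. This holds with $T$ written in unary. In three of the four cases, every discount factor equals $1/2$. The four assumptions together yield a polynomial-time approximation scheme, so each is needed for such a scheme unless P = NP. The reduction uses tree codes to constrain the human on logarithmically many time scales at once.

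We also show that when all discount factors are at most $(\sqrt5-1)/2$, ratio $1/2$ is achievable in quasi-polynomial time without the other three assumptions.

## 1 Introduction

Each piece of content a human publishes earns her some traffic and makes her GenAI competitor stronger. On topics such as news, the GenAI's gain fades as the content ages. The human can exploit this by choosing the order of her topics and the timing of her pauses.

Esmaeili et al. [1] formalize this planning problem. They prove that it has no exact polynomial-time algorithm under the randomized exponential time hypothesis. They also give an algorithm whose ratio approaches $1/2$ when four parameters of the instance are constants. The first question they leave open is to determine the achievable ratios and the corresponding lower bounds.

Their reduction certifies only a vanishing relative gap. It is therefore consistent with a polynomial-time approximation scheme (PTAS) for all instances, and there is reason to expect one. The entire history affects the human's current payoff through a single number, the quality of the GenAI's best topic. Moreover, conflicts that depend on exact timing can often be repaired by an occasional pause. We show that, unless P = NP, there is nevertheless no such scheme.

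### 1.1 Our Contributions

**(1)** In Subsection 3.1 we prove that maximizing the human's utility is APX-hard, even for algorithms allowed time polynomial in $T$ itself. Dropping any single regularity assumption of [1] suffices. With all four in place, a routine change to the algorithm of [1] gives a PTAS (Proposition 2.2). This settles, for every subset of the assumptions, whether it is enough for a PTAS, provided P ≠ NP.

**(2)** In Subsection 3.2 we limit how far the lower bound can be strengthened. If the discount factors are bounded away from $1$, a constant ratio is achievable in time $(kT)^{O(\log T)}$ with no other assumption. The ratio is $1/2$ for discount factors up to $(\sqrt5-1)/2$. On that class, the best ratio achievable in quasi-polynomial time lies in $[1/2,\,1-\epsilon_0]$, unless NP has quasi-polynomial algorithms.

We make no attempt to optimize $\epsilon_0$. The main body states the results and explains the ideas, and the appendices contain the full proofs.

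### 1.2 Additional Related Work

Other work on creators and GenAI studies equilibria, welfare, data sharing and compensation [2, 3, 4, 5]. We know of no published constant-factor lower bound for the planning problem of [1].

The hardness proof in [1] starts from blocking bandits [6], whose hardness comes from pinwheel scheduling. Pinwheel scheduling is now known to be NP-hard [7] and, with binary input, PSPACE-complete [8]. Kobayashi, Lin and Swernofsky proved its dense case strongly NP-complete (see the account in [8]). These results concern exact feasibility, and the pinwheel problem admits an approximation scheme [7]. Our intermediate scheduling problem is closer to mixed-criticality scheduling [9] and triangle scheduling [10]. The latter is strongly NP-hard but has a quasi-polynomial approximation scheme.

We borrow several tools. We reduce from Petrank's gap version of three-dimensional matching [11]. Encoding a bounded-degree instance in logarithmically many coordinates follows Trevisan [12], and we use small-bias vectors in the sense of Naor and Naor [13]. Tree codes are due to Schulman [14], and our decoding argument is standard in interactive coding [14, 15]. Detecting a repeated pull through the discounted count is an idea from [1].

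## 2 The Model of Dynamic Human-vs-GenAI Competition

**Basic Setup.** We use the model of [1]. Each topic, or *arm*, $i\in[k]$ has a mean $\mu_i$, a cost $c_i\in[0,1]$, a discount factor $\gamma_i\in[0,1)$, and a positive nonincreasing shrinkage function $g_i$. Write $f_i=\mu_i-g_i\ge0$. In round $t\in[T]$ the human pulls an arm $b_t$ or pauses ($b_t=\emptyset$). The GenAI plays its best topic, whose quality is the *level*
$$M_t=\max_{i\in[k]} f_i\big(N_i(t-1)\big),\qquad\text{where}\quad N_i(t-1)=\sum_{s<t:\ b_s=i}\gamma_i^{\,t-s}.$$

**Utilities.** The link function $\sigma(x,y)\in[0,1]$ is nondecreasing in $x$ and satisfies $\sigma(x,y)+\sigma(y,x)=1$. The human maximizes
$$u_T(\mathbf b)=\sum_{t:\ b_t\ne\emptyset}\big[\sigma(\mu_{b_t},M_t)-c_{b_t}\big].$$
We denote the maximum by $\mathrm{OPT}(T)$. As in [1], polynomial time allows polynomial dependence on $T$.

**Regularity Assumptions.** The approximation guarantee of [1, Theorem 3.3] treats the following four parameters as constants.

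- **(A1)** Every $\gamma_i$ is at most $\gamma_{\max}<1$.
- **(A2)** Every $g_i$ is $L_g$-Lipschitz.
- **(A3)** The link $\sigma$ is $L_\sigma$-Lipschitz in its second argument.
- **(A4)** Some arm has utility at least $u_0>0$ in round $1$.

**Preliminary Analysis.** The next lemma is essentially [1, Lemma 3.2].

**Lemma 2.1.** *The function $\mathrm{OPT}$ is nondecreasing, and $\mathrm{OPT}(T_1+T_2)\le\mathrm{OPT}(T_1)+\mathrm{OPT}(T_2)$.*

The algorithm of [1] alternates equally long windows of play and rest. Lengthening the windows of play gives the benchmark for our lower bound.

**Proposition 2.2.** *Under (A1)–(A4) with fixed constants, the human's problem has a PTAS.*

## 3 Time-Sensitive Domains Beyond the Regularity Assumptions

### 3.1 The Hardness of Approximating Human Utility

**Theorem 3.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix any three of the conditions*
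$$\text{all }\gamma_i=\tfrac12,\qquad L_g\le1,\qquad L_\sigma\le1,\qquad u_0\ge\tfrac14 .$$
*On instances satisfying these three conditions, it is NP-hard to approximate $\mathrm{OPT}(T)$ within ratio $1-\epsilon_0$. This holds with $T$ in unary, all $\gamma_i<1$, all means in $[0,1]$, and explicit rational piecewise-linear $g_i$ and $\sigma$.*

When the first condition is dropped, our instances have $\gamma_{\max}=1-1/(2T)$. In the other cases, $L_gL_\sigma/u_0$ is exponential in $T$, although all numbers have polynomially many bits. Rapid growth is to be expected here. If $\gamma_{\max}$ is constant and this quantity is quasi-polynomial, the proof of Proposition 2.2 gives a quasi-polynomial approximation scheme.

The reduction also works for the standard choice model, at the price of larger means.

**Corollary 3.2.** *Ratio $1-\epsilon_0$ is NP-hard for the Bradley–Terry link $\sigma(x,y)=e^x/(e^x+e^y)$, with $T$ in unary, all $\gamma_i=1/2$, means of size $O(\log^2T)$, and no restriction on $L_g$ or $u_0$.*

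**Idea of the proof.** We divide the range of the level into $d=\Theta(\log T)$ bands and give each band its own time scale. A pull can then leave a vector of $d$ labels, which the level reveals one by one as it decays.

There are two kinds of arms. *Writers* earn little, leave such vectors, and are costly to repeat. *Readers* earn a lot, but only when the recent labels are small. To profit from both, the human must place writers with similar labels close together, at all scales simultaneously.

Each writer belongs to an element of a matching instance. The low-order bits of its labels form a fingerprint of that element. Three elements are cheapest to mix exactly when they form a triple of the instance.

The main difficulty is to force the human to mix elements at all. She would rather use one element at a time, and she can give up a few time scales almost for free. We prevent this by putting a tree code in the high-order part of the labels. In a near-optimal schedule, most writers in a typical window must then come from one node of the tree. A single element has too few such writers to fill more than a third of the window. The cheap windows of each node therefore form a matching.

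### 3.2 A $1/2$-Approximation in Quasi-Polynomial Time

Let $\lambda\ge2$ be an integer with $\gamma_{\max}^{\lambda-1}+\gamma_{\max}^{\lambda}\le1$. Such an integer exists whenever $\gamma_{\max}<1$, and $\lambda=2$ works for $\gamma_{\max}\le(\sqrt5-1)/2$.

Our algorithm plans against a weaker GenAI, which does not accumulate repeated pulls and rounds the age of each pull upward. Slowing the plan down by a factor of $\lambda$ compensates for both simplifications.

A *dyadic interval* is a set $J=\{a2^r+1,\dots,(a+1)2^r\}$ with integers $a,r\ge0$. Call $J$ *$s$-admissible* if $|J|\le\min J-s$. For $t>s$, let $J$ be the maximal $s$-admissible interval containing $t$, and put $\operatorname{age}(s,t)=\max J-s$. The *surrogate level* is
$$\hat M_t=\max\Big(\{f_i(0):i\in[k]\}\cup\{f_{b_s}(\gamma_{b_s}^{\operatorname{age}(s,t)}):s<t,\ b_s\neq\emptyset\}\Big).$$

> **Algorithm 1: Round-then-Stretch**
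> 1. Set $T'=\lceil T/\lambda\rceil$.
> 2. By dynamic programming, find $b_1,\dots,b_{T'}$ that maximize the utility with $\hat M_t$ in place of $M_t$.
> 3. Play $b_t$ in round $1+\lambda(t-1)$, and pause in all other rounds.

**Theorem 3.3.** *Under (A1) alone, Algorithm 1 earns at least $\mathrm{OPT}(T)/\lambda$. It uses $(kT)^{O(\log T)}$ arithmetic operations and evaluations of $g_i$ and $\sigma$.*

## 4 Discussion, Conclusion, and Future Work

Unless P = NP, each regularity assumption of [1] is needed for a PTAS. A constant ratio in quasi-polynomial time needs only (A1).

Three questions remain. We have not located the exact threshold between $1/2$ and $1-\epsilon_0$ for discount factor $1/2$. We do not know whether the guarantee of Theorem 3.3 is achievable in polynomial time. Finally, our shrinkage functions are staircases, and it would be interesting to know whether convex ones, such as power laws, make the problem easier.

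## A Useful Facts and Lemmas

A *matching instance* consists of three disjoint parts of $n$ elements each and a family $\mathcal S$ of triples. Each triple has one element in each part, and each element lies in at most three triples. A *matching* is a set of disjoint triples of $\mathcal S$.

**Theorem A.1 (Petrank [11]).** *For some constant $\delta\in(0,1)$, it is NP-hard to distinguish matching instances that have a matching of size $n$ (YES) from those in which every matching has size at most $(1-\delta)n$ (NO).*

Fix $\eta\le\delta/560$ with $1/\eta$ a positive integer, and fix the constants
$$B=110/\eta^2,\qquad\text{a prime }q\ge64B^2,\qquad A=Bq,\qquad m=A/\eta.$$
Let $d$ be the least multiple of $7/\eta$ such that $d\ge A/\eta$ and $2(3n)^5e^{-\eta^2d/14}<1$. Then $d=O(\log n)$. For a string $z$, write $z_{\le j}$ for its prefix of length $j$.

**Lemma A.2 (tree code, after [14]).** *In time polynomial in $n$ one can construct $C:\bigcup_{j=1}^d[B]^j\to\{0,\dots,q-1\}$ with the following property. If $z,z'\in[B]^d$ first differ at index $i$ and $i\le j\le d$, then $C(z_{\le l})=C(z'_{\le l})$ for fewer than half of the indices $l\in[i,j]$.*

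*Proof.* Let $C(z_{\le l})=\sum_{s\le l}a_{l-s}z_s \bmod q$, with $a_0,\dots,a_{d-1}$ independent and uniform in $\mathbb F_q$. Put $\ell=j-i+1$.

The $\ell$ differences $C(z_{\le l})-C(z'_{\le l})$, for $l\in[i,j]$, depend on $z,z'$ only through $(z_s-z'_s)_{s\in[i,j]}$. This vector takes at most $(2B)^\ell$ values. For each value, the differences are a triangular linear function of $(a_0,\dots,a_{\ell-1})$ with nonzero diagonal $z_i-z'_i$. They are therefore uniform in $\mathbb F_q^\ell$, and at least half of them vanish with probability at most $2^\ell q^{-\ell/2}$.

The total failure probability is at most $\sum_{\ell=1}^d(4B/\sqrt q)^\ell<1$. We find a good choice by checking all $q^d=\mathrm{poly}(n)$ candidates. ∎

**Lemma A.3 (fingerprints).** *In polynomial time one can assign a vector $p_e\in\{0,1\}^d$ to each element $e$ so that the following holds. For a set $F$ of three elements and $e\in F$, let*
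$$\Delta(e,F)=\sum_{l=1}^d\Big(\max_{e'\in F}p_{e'}(l)-p_e(l)\Big).$$
*Then $\Delta(e,F)/d$ is within $2\eta$ of $\frac5{14}$ if $F\in\mathcal S$, and within $2\eta$ of $\frac5{14}+\frac1{56}$ otherwise.*

*Proof.* The *bias* of a binary vector $v$ is the average of $(-1)^{v(l)}$ over its coordinates. Choose vectors $v_e\in\mathbb F_2^{d/7}$ one at a time, so that every sum of one to six distinct vectors has bias in $[-\eta,\eta]$. Each new vector faces at most $(3n)^5$ conditions. By Hoeffding's inequality, a random vector violates a given condition with probability at most $2e^{-\eta^2d/14}$. So a valid choice exists, and exhaustive search finds it in polynomial time.

Each triple meets at most six others. Color $\mathcal S$ greedily with seven colors so that triples of the same color are disjoint. The vector $p_e$ has one block per color. This block is $v_{e'}+v_{e''}$ if $e$ lies in the third part and $\{e',e'',e\}$ is a triple of that color. Otherwise it is $v_e$.

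Let $G$ be a set of one to three elements, and let $\chi_G$ be the bias of $\sum_{e\in G}p_e$. In a given block, this sum is zero if $G$ is a triple of that color. Otherwise it reduces to a sum of one to six distinct vectors $v_e$. Hence $\chi_G$ is within $\eta$ of $1/7$ if $G\in\mathcal S$, and within $\eta$ of $0$ otherwise.

Finally, $\Delta(e,F)$ is the number of coordinates where $p_e$ vanishes, minus the number where all three vectors vanish. Thus
$$\frac{\Delta(e,F)}d=\frac{1+\chi_{\{e\}}}2-\frac18\Big(1+\sum_{\emptyset\ne G\subseteq F}\chi_G\Big).$$
This is within $2\eta$ of $\frac38-\frac1{56}\mathbf 1[F\in\mathcal S]$, and $\frac38-\frac1{56}=\frac5{14}$. ∎

**Fact A.4.** *Let $X\subseteq[d]$. At most $4|X|$ indices $j\in[d]$ are right endpoints of an interval $[i,j]\subseteq[d]$ that has more than a quarter of its points in $X$.*

*Proof.* Select the largest such $j$ together with a witnessing interval $[i,j]$, and repeat among the indices below $i$. The selected intervals are disjoint and cover all such indices. Their total length is at most $4|X|$. ∎

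## B Proofs for Section 2

*Proof of Lemma 2.1.* Appending pauses shows monotonicity. For subadditivity, replay the last $T_2$ actions of a strategy from a fresh start. No count increases, so these actions earn at least as much as before. ∎

*Proof of Proposition 2.2.* Let $\tau\ge1$ be the least integer with $L_gL_\sigma\gamma_{\max}^\tau/(1-\gamma_{\max})^2\le\epsilon u_0$, and let $\ell=\lceil\tau/\epsilon\rceil$. If $T<\ell/\epsilon$, solve the instance by enumeration. Otherwise, alternate an optimal $\ell$-round strategy with $\tau$ pauses.

In round $r$ of a run, earlier runs add at most $\gamma_{\max}^{\tau+r}/(1-\gamma_{\max})$ to each count. Summing over $r$, the run loses at most $\epsilon u_0\le\epsilon\,\mathrm{OPT}(\ell)$. By Lemma 2.1, the ratio is at least
$$(1-\epsilon)\frac{\lfloor T/(\ell+\tau)\rfloor}{\lceil T/\ell\rceil}=1-O(\epsilon),$$
where the human pauses after the last complete cycle. The running time is $O(T)+(k+1)^{O(\tau/\epsilon^2)}$. ∎

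## C Hardness Proofs for Subsection 3.1

### C.1 An Intermediate Scheduling Problem

Given a matching instance, set
$$D_j=(3m+1)B^{d-j}\quad(0\le j\le d),\qquad P=nD_0,\qquad H=dA.$$
We call the indices $j\in[d]$ *depths*. Each job $i$ has a positive integer weight $w_i$, a tolerance $\theta_i\in\{0,\dots,H\}$, and a vector of labels $x\in\{0,\dots,A\}^d$. Its *shadow* at age $r\ge1$ is
$$h_i(r)=\max\big(\{0\}\cup\{(j-1)A+x_j:\ j\in[d],\ x_j>0,\ r<D_j\}\big).$$
The shadow is nonincreasing, is at most $H$, and vanishes for $r\ge P$.

A *schedule* assigns to each round $t\in[P]$ a job $b_t$ or leaves the round idle. Its weight is the sum of $w_{b_t}$ over the non-idle rounds. It is *valid* if:

- **(V1)** $h_{b_s}(t-s)\le\theta_{b_t}$ for all non-idle rounds $s<t$;
- **(V2)** whenever a round $t<P$ repeats an earlier job, round $t+1$ is idle.

The jobs are listed below. Copies count as distinct jobs.

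**Writers.** For each element $e$ and each *address* $z\in[B]^d$, create $m$ copies of a writer. Depth $j$ is *null* for this writer if $z_j=B$. Its labels are
$$x_j=\begin{cases}0&\text{if $j$ is null},\\ B\cdot C(z_{\le j})+p_e(j)&\text{otherwise},\end{cases}$$
so $x_j<A$. Its tolerance is $H$ and its weight is $Bd+\sum_jx_j$.

**Readers.** For each $j\in[d]$ and $y\in\{0,\dots,A-1\}$, create $P$ copies of a reader of type $(j,y)$. We say that it *reads* depth $j$ with *ceiling* $y$, and reads each depth $l>j$ with ceiling $0$. Its label is $A$ at the depths it reads and $0$ elsewhere. Its tolerance is $(j-1)A+y$, and its weight is $D_j(A-y)+A\sum_{l>j}D_l$.

The number of jobs, their weights and $P$ are all polynomial in $n$. Put
$$V=\big(A+B-\tfrac5{14}-3\eta\big)dP.$$

**Lemma C.1.** *In the YES case, some schedule of weight at least $V$ repeats no job, and its infinite periodic repetition satisfies (V1). In the NO case, every valid schedule has weight at most $V-\eta dP$.*

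To prove this we first rewrite the objective. Writers tolerate every shadow, so (V1) constrains only the rounds $t$ that hold a reader. Comparing its tolerance with the definition of $h_i$ gives the following equivalent form of (V1).

> **(V1′)** If the reader in round $t$ reads depth $l$ with ceiling $y$, then every job in a round $s$ with $t-D_l<s<t$ has $x_l\le y$.

We call $(t-D_l,t]$ a *depth-$l$ window* with ceiling $y$. Any reader that reads depth $l$ has $x_l=A$, which exceeds every ceiling. Hence, in a valid schedule, the depth-$l$ windows are disjoint, and there are at most $P/D_l$ of them.

For $t\in[P]$, let $y_l(t)$ be the ceiling of the depth-$l$ window containing $t$, or $A$ if there is none. Define the *slack*
$$\phi(t)=\begin{cases}\sum_l\big(y_l(t)-x_l\big)&\text{if round $t$ holds a writer with labels }x,\\ Bd+\sum_ly_l(t)&\text{otherwise},\end{cases}$$
and let $\Phi=\sum_{t\in[P]}\phi(t)$. By (V1′), every term $y_l(t)-x_l$ above is nonnegative.

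**Claim C.2.** *A valid schedule has weight $(A+B)dP-\Phi+E$ for some $E\in[0,\eta dP]$.*

*Proof.* Each depth-$l$ window with ceiling $y$ accounts for $D_l(A-y)$ of the readers' weight. So the readers' total weight is
$$\sum_{t\in[P]}\sum_l\big(A-y_l(t)\big)+E,$$
where $E$ comes from the parts of windows lying before round $1$. At most one window per depth has such a part. Hence $0\le E\le A\sum_{l\ge1}D_l\le AP\le\eta dP$. After adding the writers' weights, round $t$ contributes exactly $(A+B)d-\phi(t)$. ∎

### C.2 The YES Case of Lemma C.1

Give each triple $S$ of a perfect matching a block of $D_0$ consecutive rounds. Divide the block into *cells* of $3m+1$ rounds, indexed by $z\in[B]^d$ in lexicographic order. The first $3m$ rounds of cell $z$ hold the writers with address $z$ and element in $S$.

The cells of a block that share a prefix $z_{\le j}$ form an interval of $D_j$ rounds, which we call a *depth-$j$ node*. The largest depth-$j$ label of a writer in this node is
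$$Y(z_{\le j})=\begin{cases}0&\text{if }z_j=B,\\ B\cdot C(z_{\le j})+\max_{e\in S}p_e(j)&\text{otherwise}.\end{cases}$$

In the last round of cell $z$, place an unused reader of type $(j,Y(z_{\le j}))$, where $j\in[d]$ is least such that $z_l=B$ for all $l>j$. The nodes ending in this round are exactly those of depths $l\ge j$ that contain the cell, and $Y(z_{\le l})=0$ for $l>j$.

It follows that the windows are exactly the nodes, with ceilings $Y$. Inside a depth-$l$ node, only the last reader reads depth $l$, so the other readers have $x_l=0$. This proves (V1′). Every window lies within one block, so (V1′) also holds under periodic repetition. No job is used twice.

A writer of element $e\in S$ has slack at most $\Delta(e,S)\le(\frac5{14}+2\eta)d$. Each of the $P/(3m+1)$ reader rounds has slack at most $2Ad$, for a total of at most $\eta dP$. Thus $\Phi\le(\frac5{14}+3\eta)dP$, and Claim C.2 gives weight at least $V$. ∎

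### C.3 The NO Case of Lemma C.1

Fix a valid schedule. By Claim C.2, it suffices to prove
$$\Phi\ge\big(\tfrac5{14}+5\eta\big)dP.\tag{1}$$
We may assume $\Phi\le dP$, since otherwise (1) holds.

**Step 1: most rounds hold new writers.** A round without a writer has slack at least $Bd$, so there are at most $P/B$ such rounds. By (V2), at most $P/B+1\le2P/B$ rounds repeat a job. Call a round *fresh* if it holds the first occurrence of a writer. At least $(1-3/B)P$ rounds are fresh.

**Step 2: choosing a depth.** Let $t$ be a fresh round whose writer has address $z$. Call depth $l$ *faulty* for $t$ if it is null or if $\lfloor y_l(t)/B\rfloor\ne C(z_{\le l})$.

Let $\nu(t)$ be the number of null depths of $t$. There are $3nmB^d\le P$ writers, and each depth is null for a $1/B$ fraction of them. Hence
$$\sum_{t\text{ fresh}}\nu(t)\le dP/B.\tag{2}$$
At a faulty depth that is not null, we have $y_l(t)\ge x_l\ge B\cdot C(z_{\le l})$, and therefore
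$$y_l(t)\ge B\big(C(z_{\le l})+1\big)\ge x_l+B-1.$$
There are at most $\Phi/(B-1)\le2dP/B$ such pairs $(t,l)$. In total, at most $3dP/B$ pairs are faulty.

Call $t$ *reliable at $j$* if, for every $i\in[j]$, at most a quarter of the depths in $[i,j]$ are faulty for $t$. By Fact A.4, at most $12dP/B$ pairs $(t,j)$ with $t$ fresh are unreliable. So some $j$ among the last $\eta d$ depths has at most $12P/(\eta B)$ unreliable fresh rounds.

Fix this $j$, and call a round *good* if it is fresh and reliable at $j$. At least $\big(1-\frac{15}{\eta B}\big)P$ rounds are good.

**Step 3: forming groups.** Depth $j$ is not faulty for a good round $t$, as we see by taking $i=j$. Since $A/B=q$ is not a value of $C$, we have $y_j(t)\ne A$. So $t$ lies in a depth-$j$ window.

Cut the depth-$j$ windows at both boundaries of every window of depth $l<j$. The number of resulting pieces is at most
$$\frac P{D_j}+2\sum_{l<j}\frac P{D_l}\le\Big(1+\frac4B\Big)\frac P{D_j}.$$
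A *group* is the set of good rounds in one piece. It has at most $D_j$ rounds, and the functions $y_1,\dots,y_j$ are constant on it.

*All writers in a group have the same address prefix of length $j$.* Indeed, suppose two addresses $z,z'$ in the group first differ at some $i\le j$. At least half of the depths $l\in[i,j]$ are faulty for neither round. At these depths,
$$C(z_{\le l})=\lfloor y_l/B\rfloor=C(z'_{\le l}),$$
which contradicts Lemma A.2.

Call a group $G$ *large* if $|G|>\frac56D_j$. Our bounds on the numbers of pieces and good rounds give
$$\sum_G\big(D_j-|G|\big)\le\frac{19P}{\eta B}.$$
A group that is not large satisfies $|G|\le5(D_j-|G|)$. Such groups therefore contain at most $95P/(\eta B)$ rounds in total. The large groups contain at least
$$\Big(1-\frac{110}{\eta B}\Big)P=(1-\eta)P$$
rounds.

**Step 4: extracting matchings.** Each element has $mB^{d-j}<D_j/3$ writers with a given prefix of length $j$. Fresh rounds hold distinct writers, so a large group involves at least three elements. Call a large group *matched* if it involves exactly three elements and they form a triple of $\mathcal S$.

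Each element of a matched group supplies more than $\frac56D_j-\frac23D_j=D_j/6$ of its rounds. This is more than half of that element's writers with the group's prefix. Consequently, distinct matched groups with the same prefix have disjoint triples.

In the NO case, each of the $B^j$ prefixes thus has at most $(1-\delta)n$ matched groups. The matched groups contain at most $(1-\delta)nB^jD_j=(1-\delta)P$ rounds. At least $(\delta-\eta)P$ rounds lie in large groups that are not matched.

**Step 5: bounding the slack.** Let $t$ lie in a large group, and let $e$ be the element of its writer. Choose a set $F\ni e$ of three elements of the group.

If the group is not matched, we can choose $F\notin\mathcal S$. This is immediate if the group has exactly three elements. If it has at least four, two of them lie in the same part, and we take any $F$ containing these two and $e$.

Consider a non-null depth $l\le j$. The ceiling $y_l$ and the prefix $z_{\le l}$ are common to the group, and the ceiling is at least every writer's label there. Therefore
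$$y_l(t)-x_l\ge\max_{e'\in F}p_{e'}(l)-p_e(l).$$
Fewer than $\eta d$ depths exceed $j$, so
$$\phi(t)\ge\Delta(e,F)-\eta d-\nu(t).$$
We sum this over all rounds of large groups, using Lemma A.3 and (2):
$$\frac\Phi{dP}\ \ge\ (1-\eta)\Big(\frac5{14}-3\eta\Big)+\frac{\delta-\eta}{56}-\frac1B\ \ge\ \frac5{14}+\frac\delta{56}-5\eta.$$
Since $\delta/56\ge10\eta$, this proves (1) and completes the proof of Lemma C.1. ∎

### C.4 Proof of Theorem 3.1

**Parameters.** Let $W$ be the largest job weight and let $\kappa=\lceil\log_2P\rceil$. We choose parameters according to the assumption being dropped.

| Dropped | $\gamma$ | $\gamma_0$ | $K$ | $\beta$ | $\beta_0$ |
|---|---|---|---|---|---|
| (A1) | $1-\kappa/P$ | $1-1/(2T)$ | $1$ | $16^{-\kappa}/4$ | $1/4$ |
| (A2) | $1/2$ | $1/2$ | $1$ | $1/4$ | $\beta$ |
| (A3) | $1/2$ | $1/2$ | $2^T$ | $2^{-T}/4$ | $\beta$ |
| (A4) | $1/2$ | $1/2$ | $1$ | $2^{-T}/4$ | $\beta$ |

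Set
$$R=(H+1)W\frac{\beta_0}\beta,\qquad T=RP,\qquad\alpha=\frac\beta{H+1},\qquad\rho=\frac{K\alpha}W .$$
The ratio $\beta_0/\beta$ is either $1$ or $16^\kappa\le(2P)^4$. So $T$ is well defined and polynomial in $n$. In every row, $\beta\le\beta_0$ and $R\rho=K\beta_0\le1/4$.

Every row also satisfies
$$1-\gamma-\gamma^P\ge\gamma^P.\tag{3}$$
This is clear for $\gamma=1/2$. In the first row, it follows from $\gamma^P\le e^{-\kappa}\le1/P\le(1-\gamma)/2$.

**The instance.** The link function is
$$\sigma(x,y)=\min\big\{1,\max\{0,\tfrac12+K(x-y)\}\big\}.$$
Each job $i$ becomes an arm with discount factor $\gamma$, mean $\mu_i=\alpha\theta_i+\frac1{2K}$, and cost $c_i=1-\rho w_i$. Its function $f_i$ is given by
$$f_i(N)=\begin{cases}0&\text{if }N\le\gamma^P,\\ \alpha h_i(r)&\text{if }\gamma^r\le N\le\gamma^r/(1-\gamma^P)\text{ for some }r\in[P],\\ \beta&\text{if }N\ge\gamma+\gamma^P,\end{cases}\tag{4}$$
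with linear interpolation in between. The gaps between consecutive pieces have lengths
$$\gamma^r\cdot\frac{1-\gamma-\gamma^P}{1-\gamma^P},\qquad r\in[P].$$
By (3), each is at least $\gamma^{2P}$. So $f_i$ is well defined, nondecreasing and $\beta\gamma^{-2P}$-Lipschitz.

One extra arm, numbered $0$, supplies the first-round utility. It has discount factor $\gamma_0$, mean $\frac1{2K}$, cost $1-K\beta_0$, and $f_0(N)=\beta_0\min\{1,N/\gamma_0^T\}$.

Every $g_i=\mu_i-f_i$ is positive, because $f_i\le\beta_0<\frac1{2K}$. All means and costs lie in $[0,1]$, and all numbers have polynomially many bits.

**The three retained conditions hold.** Outside row (A1), all discount factors equal $1/2$. Outside row (A3), $L_\sigma=K=1$. Outside row (A4), arm $0$ has first-round utility $K\beta_0=1/4$.

It remains to bound $L_g$, which is at most $\max\{\beta\gamma^{-2P},\beta_0\gamma_0^{-T}\}$. In rows (A3) and (A4) this is at most $1/4$, since $T\ge2P$. In row (A1) it is at most $1/2$. There $\gamma_0^T\ge1/2$ by Bernoulli's inequality, and $\gamma^P\ge4^{-\kappa}$ because $1-x\ge4^{-x}$ on $[0,\frac12]$.

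**Payoffs.** A pull of a job arm $i$ in round $t$ has three properties:

1. It earns at most $\rho w_i$.
2. It earns exactly $\rho w_i$ if $M_t\le\alpha\theta_i$.
3. It earns at most $\rho w_i-K\alpha\le0$ if $M_t\ge\alpha(\theta_i+1)$.

**YES case.** Repeat the schedule of Lemma C.1 $R$ times. Each arm that is used is pulled once every $P$ rounds. If its last pull was $r\le P$ rounds ago, its count lies in $[\gamma^r,\gamma^r/(1-\gamma^P)]$, where $f_i=\alpha h_i(r)$. Arms not yet pulled have $f_i=0$. By (V1), $M_t\le\alpha\theta_{b_t}$ in every round. Hence
$$\mathrm{OPT}(T)\ge R\rho V.$$

**NO case.** Fix any strategy. After a first pull of arm $0$, the level stays at least $\beta_0$, so later pulls of arm $0$ earn at most $0$. This arm contributes at most $K\beta_0=R\rho$ in total.

Split the horizon into $R$ periods of $P$ rounds. In each period, keep the pulls of job arms that earn positive utility, and regard the other rounds as idle. We claim that the result is a valid schedule.

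For kept rounds $s<t$, property 3 gives
$$\alpha h_{b_s}(t-s)=f_{b_s}(\gamma^{t-s})\le M_t<\alpha(\theta_{b_t}+1).$$
Shadows and tolerances are integers, so (V1) follows.

Next, suppose round $t$ repeats job $i$ within the period. Then $N_i(t)\ge\gamma+\gamma^P$, so $M_{t+1}\ge\beta=\alpha(H+1)$. By property 3, round $t+1$ is not kept. This proves (V2).

Lemma C.1 and property 1 now give
$$\mathrm{OPT}(T)\le R\rho\,(V-\eta dP+1)\le\Big(1-\frac\eta{4A}\Big)R\rho V,$$
where we used $\eta dP\ge2$ and $V\le2AdP$. By Theorem A.1, the theorem holds with $\epsilon_0=\eta/(5A)$. ∎

*Remark.* The shrinkage functions can be made strictly decreasing by adding $\zeta N/(1+N)$ to every $f_i$. This changes total utilities by at most $K\zeta T$, so a sufficiently small $\zeta>0$ preserves the theorem.

### C.5 Proof of Corollary 3.2

Take $T=P$, $\gamma=1/2$, $\alpha=\lceil\log_2(8WP)\rceil$ and $\beta=\alpha(H+1)$. Omit arm $0$, and define $f_i$ by (4). Choose a power of two $\rho$ with
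$$\tfrac18e^{-\beta}\le\rho W\le\tfrac12e^{-\beta}.$$
Set $c_i=1-\rho w_i$ and $\mu_i=\beta+\alpha(\theta_i+1)$. Then $g_i>0$ and $\mu_i=O(\log^2T)$.

A pull of arm $i$ earns $\rho w_i-1/(1+e^{\mu_i-M_t})$, so property 1 holds. If $M_t\ge\alpha(\theta_i+1)$, the subtracted term is at least $\frac12e^{-\beta}\ge\rho W$, so property 3 holds. If $M_t\le\alpha\theta_i$, the subtracted term is at most $e^{-\beta-\alpha}\le\rho/P$.

The argument of Subsection C.4 therefore gives $\mathrm{OPT}(T)\ge\rho(V-1)$ in the YES case and $\mathrm{OPT}(T)\le\rho(V-\eta dP)$ in the NO case. The second bound is at most $1-\eta/(4A)$ times the first. ∎

## D Proof of Theorem 3.3

For $t>s$, the singleton $\{t\}$ is $s$-admissible, and an $s$-admissible interval containing $t$ has length at most $t-s$. So the maximal $s$-admissible intervals partition the rounds after $s$. If $J$ is the one containing $t$, then $\operatorname{age}(s,t)=(\min J-s)+|J|-1$. This gives
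$$t-s\le\operatorname{age}(s,t)\le2(t-s)-1.\tag{5}$$

**The surrogate is optimistic.** The left inequality in (5) shows that $\hat M_t\le M_t$ for every strategy. The surrogate optimum is therefore at least $\mathrm{OPT}(T')$. By Lemma 2.1, this is at least $\mathrm{OPT}(T)/\lambda$.

**Stretching attains the surrogate value.** The stretched strategy fits in the horizon, since $1+\lambda(T'-1)\le T$. Consider the round in which it plays $b_t$, and any arm $i$. If $i$ has not been pulled, it contributes $f_i(0)\le\hat M_t$ to the level.

Otherwise, let $s<t$ be the last index with $b_s=i$, and put $r=t-s$. Since $1-\gamma_i^\lambda\ge\gamma_i^{\lambda-1}$, the count of arm $i$ is at most
$$\frac{\gamma_i^{\lambda r}}{1-\gamma_i^\lambda}\le\gamma_i^{\lambda(r-1)+1}\le\gamma_i^{2r-1}\le\gamma_i^{\operatorname{age}(s,t)}.$$
So the true level in this round is at most $\hat M_t$. Every pull thus earns at least its surrogate utility.

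**Running time.** After step $s$, the state of the dynamic program is the function on $(s,T']$ given by
$$t\mapsto\max\Big(\{f_i(0):i\in[k]\}\cup\{f_{b_{s'}}(\gamma_{b_{s'}}^{\operatorname{age}(s',t)}):s'\le s,\ b_{s'}\ne\emptyset\}\Big).$$
This state and the action $b_{s+1}$ determine both the next surrogate utility and the next state.

An $s$-admissible interval is $s'$-admissible for every $s'\le s$. The state is therefore constant on each maximal $s$-admissible interval $J$. The dyadic parent of $J$ is not $s$-admissible, so
$$|J|\le\min J-s<3|J|.$$
Hence there are at most two such intervals of each length, and at most $2(1+\log_2T')$ of them meet $(s,T']$.

On each interval, the state takes one of at most $2kT'+1$ values, namely $\max_if_i(0)$ or some $f_i(\gamma_i^r)$ with $1\le r\le2T'$. There are thus $(kT)^{O(\log T)}$ states, each with $k+1$ transitions. A longest-path computation on this layered graph finds the surrogate optimum within the stated bound. ∎
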